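# Approximation of Linear Feedback by Purified-Output-Based Control via Geometric Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [2], Ben-Tal, Boyd and Nemirovski proved that, for a stable discrete time linear system, the transfer function produced by a stabilizing static output feedback is a limit of transfer functions produced by time invariant purified-output-based control laws of finite order, in general with complex coefficients. The convergence is uniform on and outside any prescribed Jordan curve in the open unit disk which surrounds the origin and the open and closed loop eigenvalues. Their proof uses Runge's approximation theorem, the Sherman–Morrison formula and three further matrix identities. In this note we prove the full statement from scratch, by one substitution in a pair of linear equations and a geometric series repeated along a path. The same proof applies to any bounded connected open set containing these points, in place of the inside of the curve.

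## 1 Introduction

The object of this note is the time invariant linear system

$$\begin{array}{rcl} x_{t+1}&=&Ax_t+Bu_t+Rd_t\\ y_t&=&Cx_t+Dd_t\end{array}\qquad t=0,1,\dots \tag{1.1}$$

with state $x_t$, control $u_t$, disturbance $d_t$ and output $y_t$. Ben-Tal, Boyd and Nemirovski [3] define its *purified outputs* $v_t$ by subtracting from $y_t$ the output of a disturbance-free copy of the system:

$$\widehat x_0=0,\qquad \widehat x_{t+1}=A\widehat x_t+Bu_t,\qquad v_t=y_t-C\widehat x_t. \tag{1.2}$$

In [2] they study the control laws

$$u_t=\sum_{s=0}^{k-1}H_sv_{t-s}\qquad (v_\tau=0\ \text{ for }\ \tau<0). \tag{1.3}$$

The resulting transfer functions are affine in $H_0,\dots,H_{k-1}$, so these laws can be designed by convex programming. The main theorem of that paper, [2, Proposition 2], says that for a stable system they can imitate, as accurately as desired, any stabilizing feedback

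$$u_t=Ky_t. \tag{1.4}$$

We give a short proof of this theorem which takes no result from [2] or from approximation theory. The two ideas behind it are classical. The first is to describe a feedback by its Youla parameter [8, 9]; see [7] for the link with purified outputs.¹⁾ The second is Runge's device of shifting a pole along a path [5], used within a closed algebra of functions as in [4, Chapter VIII]. Our contribution is the reduction of the whole theorem to these two short computations. They are carried out in Sections 2 and 3, and together they make up the entire proof. Section 4 contains two examples which clarify the statement.

¹⁾ The closest later results we know of are the time domain approximation theorems [1, Lemma 5.2] and [6, Theorem 1], obtained by truncating an impulse response. For the feedback (1.4), the response truncated in [6] is that of the function $Q$ in (2.8) below. Truncation does not give the theorem of [2] for general curves; see Section 4.1.

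## 2 Linear feedback in terms of purified outputs

Write $A_K=A+BKC$ and $\mathcal R_M(\zeta)=(\zeta I-M)^{-1}$, and let $\Lambda$ consist of $0$ and the eigenvalues of $A$ and $A_K$. The setting of [2] is as follows.

> **Assumption A** *All eigenvalues of $A$ and $A_K$ lie in the open unit disk.*

This assumption lets us interpret transfer functions as steady-state responses to disturbances $d_t=\zeta^td$. It plays no other part below. The matrix functions in this section are rational in $\zeta$ and finite on $\mathbf C_*\setminus\Lambda$, where $\mathbf C_*=\mathbf C\cup\{\infty\}$. We usually omit the argument $\zeta$.

The difference $x_t-\widehat x_t$ obeys (1.1) with zero control. Hence, whatever the control law, the transfer function from $d_t$ to $v_t$ is

$$V=D+C\mathcal R_AR .$$

Under the law (1.3), the transfer function from disturbances to states and controls is therefore

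$$\mathcal H_{xu}=\begin{bmatrix}\mathcal R_AR\\0\end{bmatrix}+\begin{bmatrix}\mathcal R_AB\\I\end{bmatrix}HV,\qquad H(\zeta)=\sum_{s=0}^{k-1}\zeta^{-s}H_s. \tag{2.5}$$

Under the law (1.4) we have $x_{t+1}=A_Kx_t+(BKD+R)d_t$, and the transfer function is

$$\widetilde{\mathcal H}_{xu}=\begin{bmatrix}X\\U\end{bmatrix},\qquad X=\mathcal R_{A_K}(BKD+R),\qquad U=K(D+CX). \tag{2.6}$$

These are the functions (3.11)–(3.12) and (3.17) of [2].

To compare them, note that (2.6) gives $(\zeta I-A)X=BU+R$. So $\widehat X=X-\mathcal R_AR$ satisfies

$$(\zeta I-A)\widehat X=BU,\qquad U=K(V+C\widehat X). \tag{2.7}$$

Substituting the second equation into the first yields $(\zeta I-A_K)\widehat X=BKV$. The second equation then becomes

$$U=QV,\qquad\text{where}\quad Q=K+KC\,\mathcal R_{A_K}BK, \tag{2.8}$$

and the first becomes $X=\mathcal R_AR+\mathcal R_ABQV$. Thus $\widetilde{\mathcal H}_{xu}$ is given by (2.5) with $Q$ in place of $H$, and we have proved the following.

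**Proposition 1** *For all matrices $H_0,\dots,H_{k-1}$, on $\mathbf C_*\setminus\Lambda$ one has*

$$\widetilde{\mathcal H}_{xu}-\mathcal H_{xu}=\begin{bmatrix}\mathcal R_AB\\I\end{bmatrix}(Q-H)\,V. \tag{2.9}$$

## 3 Approximation of linear feedback

It remains to make $Q-H$ small. In the statement below, $\|\cdot\|$ denotes the largest singular value.

**Proposition 2** *Let $\Omega\subset\mathbf C$ be a bounded connected open set containing $\Lambda$, and let $\Gamma=\mathbf C_*\setminus\Omega$. For every $\epsilon>0$ there are an order $k$ and complex matrices $H_0,\dots,H_{k-1}$ such that the functions (2.5) and (2.6) satisfy*

$$\|\widetilde{\mathcal H}_{xu}(\zeta)-\mathcal H_{xu}(\zeta)\|\le\epsilon\qquad\forall\zeta\in\Gamma. \tag{3.10}$$

Proposition 2 of [2] is the case in which Assumption A holds and $\Omega$ is the inside of a Jordan curve that lies in the open unit disk and surrounds $\Lambda$.

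**Proof.** Let $\mathcal A$ be the set of uniform limits on $\Gamma$ of scalar polynomials in $1/\zeta$. Since $0\in\Omega$, these functions are bounded, so $\mathcal A$ is closed under sums, products and uniform limits. We claim that

$$r_\lambda(\zeta):=\frac1{\zeta-\lambda}\quad\text{belongs to }\mathcal A\text{ for every }\lambda\in\Omega. \tag{3.11}$$

Join $0$ to $\lambda$ by a path in $\Omega$, and let $\delta>0$ be the distance from this path to $\mathbf C\setminus\Omega$. Pick points $0=\lambda_0,\lambda_1,\dots,\lambda_N=\lambda$ on the path with $|\lambda_{j+1}-\lambda_j|\le\delta/2$. The geometric series

$$r_{\lambda_{j+1}}=\sum_{m=0}^\infty(\lambda_{j+1}-\lambda_j)^m\,r_{\lambda_j}^{\,m+1}$$

converges uniformly on $\Gamma$, because its $m$-th term has modulus at most $2^{-m}/\delta$ there. So $r_{\lambda_j}\in\mathcal A$ implies $r_{\lambda_{j+1}}\in\mathcal A$. As $r_0=1/\zeta\in\mathcal A$, the claim follows.

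By (2.8), each entry of $Q$ is rational and finite at $\infty$, and its poles are eigenvalues of $A_K$. By partial fractions, it is a constant plus a linear combination of powers of functions $r_\lambda$ with $\lambda\in\Omega$, so it belongs to $\mathcal A$. Hence $Q$ is a uniform limit on $\Gamma$ of matrix polynomials $H$ in $1/\zeta$. The two outer factors in (2.9) do not depend on $H$ and are continuous on the compact set $\Gamma$, hence bounded. This gives (3.10). □

### 3.1 Comparison with the original proof

The only earlier proof of the full statement that we know of is the one in [2]. It approximates the same function $Q$, but writes it as $K(I-C\mathcal R_ABK)^{-1}$, in the variable $1/\zeta$. That proof has three parts, which compare with ours as follows.

1. *Locating the singularities.* In [2], the nested inverse is shown to be analytic by means of an auxiliary function and the Sherman–Morrison formula. Here the possible poles are read off from (2.8).
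2. *Identifying the limit.* In [2], the limit of the approximations is matched with $\widetilde{\mathcal H}_{xu}$ by expanding both and verifying the three identities (3.24) of that paper. Here nothing is left to verify, since $Q$ was obtained by solving the closed loop equations (2.7).
3. *Approximating.* In [2], Runge's theorem on polynomial approximation of analytic functions is invoked without proof. Its usual proof consists of a Cauchy integral over a suitable contour, approximation of that integral by Riemann sums, and pole shifting. Since $Q$ is rational, only the last step is needed, and it is written out above.

## 4 Scalar illustration

Take $A=R=0$, $B=C=D=1$ and $K=1/2$. Then $\Lambda=\{0,1/2\}$ and $V=1$. The control component of the error (2.9) is $Q-H$, where

$$Q=\tfrac12+\tfrac14\,r_{1/2}. \tag{4.12}$$

For this system, the theorem of [2] implies $r_{1/2}\in\mathcal A$ for every admissible curve. So an instance of (3.11) is contained in the theorem itself, however one proves it.

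In both examples below, $\Omega$ is the set of points at distance less than $1/20$ from the half-circle $\{|\zeta-1/4|=1/4,\ \operatorname{Im}\zeta\ge0\}$. It contains $\Lambda$, and its boundary is a Jordan curve in the open unit disk. The points of $\Omega$ with $\operatorname{Im}\zeta\le0$ lie within $1/20$ of $0$ or of $1/2$. Hence $\Gamma$ contains the closed lower half of the circle $S=\{|\zeta-1/2|=1/4\}$.

### 4.1 Example 1: Truncated impulse response

One might hope to dispense with the path by truncating the expansion of $Q$ at infinity. This works when $\Gamma$ lies outside a closed disk centered at $0$ which contains the poles of $Q$. In our example the expansion is

$$Q(\zeta)=\sum_{s\ge0}2^{-s-1}\zeta^{-s}\qquad(|\zeta|>1/2).$$

At the point $1/4\in\Gamma$ its $s$-th term equals $2^{s-1}$, so the errors of the truncations tend to infinity.

### 4.2 Example 2: Real coefficients

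The statement in [2] does not specify whether the $H_s$ are real or complex. The proof there, like ours, produces complex matrices, and for general curves this cannot be avoided.

Indeed, suppose that (3.10) holds in our example with real $H_s$. Then $|Q-H|$ takes equal values at conjugate points, so $|Q-H|\le\epsilon$ on all of $S$. The function $H$ has no pole on or inside $S$, and $S$ has length $\pi/2$. By (4.12),

$$\frac\pi2=\left|\oint_S(Q-H)\,d\zeta\right|\le\frac\pi2\,\epsilon,$$

so $\epsilon\ge1$.

This obstruction comes from the asymmetry of $\Omega$. Consider any real $A,B,C,D,R,K$, take $H_s$ from Proposition 2, and let $E$ be the error (2.9). Replacing each $H_s$ by its real part replaces $E(\zeta)$ by

$$\tfrac12\left(E(\zeta)+\overline{E(\bar\zeta)}\right).$$

The resulting real control law thus satisfies the bound in (3.10) at every $\zeta$ for which both $\zeta$ and $\bar\zeta$ lie in $\Gamma$. This covers all of $\Gamma$ when $\Omega$ is symmetric about the real axis, and all $|\zeta|\ge1$ when $\Omega$ lies in the open unit disk.
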